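\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Etrain}{\mathbb{E}_{\mathrm{train}}}
\newcommand{\Etest}{\mathbb{E}_{\mathrm{test}}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vth}{\boldsymbol{\theta}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Optimality and Scalability of\\
Neighbor-Informed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-based quantum error mitigation fits a correction on classically
simulable circuits and then applies it to circuits that cannot be simulated.
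For their neighbor-informed learning (NIL) scheme, Chen et al.\ showed that
training on four Clifford angles yields the best linear correction in the
limit. They also showed that Lasso regression with $N$ neighbor circuits comes
within $\varepsilon$ of its optimal mean squared error after
$\mathcal{O}(\ln(N/\delta)/\varepsilon^2)$ training circuits, with probability
$1-\delta$.

We give a short proof of both guarantees, shot noise included, in which no
moment matrix is formed, inverted or estimated. Optimality holds because a
training example takes finitely many values and the loss is nonnegative. The
logarithmic bound holds because the excess error is dominated by one function
that is affine in each of two arguments, so that only pairs of vertices of the
$\ell_1$ ball need checking. For $\ell_1$ radius $\gamma\ge1$, the explicit
constant drops from $144$ to $32$. Our bound is valid for every $\gamma>0$,
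whereas the original explicit formula fails for $\gamma\le1/4$.
\end{abstract}

\section{Introduction}

Quantum algorithms promise large speedups, but present processors are too noisy
to run them faithfully and too small to be fully error corrected. Quantum error
mitigation (QEM) reduces the resulting bias by combining the outputs of several
noisy circuits. In zero-noise extrapolation (ZNE)~\cite{temme,li} and
probabilistic error cancellation (PEC)~\cite{temme}, the weights of the
combination come from an extrapolation rule or from a noise model.
Learning-based methods~\cite{czarnik,strikis,lowe} fit the weights on circuits
whose ideal outputs are known. One must then explain why weights fitted on these
circuits work on the circuits of interest.

Chen et al.~\cite{nil} gave such an explanation for neighbor-informed learning
(NIL). Their proof follows the second moments of the data entry by entry. It
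evaluates an integral of a fourfold tensor product of rotations, exchanges the
gates one at a time, and repeats the exchange for the measurement variances. It
then recomputes the moments under shot noise and compares the resulting
regression problems. Finally, three families of concentration estimates give a
uniform deviation bound, which is applied twice.

Parts of this argument have shorter counterparts in earlier work. Wang et
al.~\cite{wang} equated the squared errors of Haar-random and random Clifford
circuits by counting polynomial degrees. Nemkov, Kiktenko and
Fedorov~\cite[Lemma~1]{nemkov} stated the version for rotations: four angles
suffice to average a trigonometric polynomial of degree two. In statistics, the
rate $\sqrt{\ln N/T}$ for learning an $\ell_1$-bounded combination from $T$
samples is classical~\cite{juditsky,greenshtein}, and its sharp form is
known~\cite{lecue}. The shortest derivation we know is that of Greenshtein and
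Ritov~\cite{greenshtein}; see also~\cite{chatterjee}. It still passes through a
two-sided estimate of the moment matrix and a uniform deviation bound. It also
does not cover unconstrained regression, where that matrix may be singular.

This raises a question: \textit{can both guarantees be read off from the loss
itself, without any moment matrix?} We show that they can. The proof has one
lemma, which uses the degree count of~\cite{wang,nemkov}, and each guarantee
follows from it by one chain of inequalities. The second chain treats the
squared loss of a mixture as a function of a pair of predictors, an idea used by
Audibert~\cite{audibert}. It can be viewed as a one-sided form of the argument
in~\cite{greenshtein}, applied directly to the excess error. We claim no novelty
for these tools. Our contribution is the short proof they give, together with
the corrected explicit bound. The only results that the proof quotes are the
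strong law of large numbers and Hoeffding's inequality.

\section{Neighbor-Informed Learning}\label{sec:framework}

\paragraph{General framework.}
We use the setting of~\cite{nil}. The target circuit has $m$ rotations
$e^{-i\theta_rP_r/2}$, where $P_r$ is Hermitian and $P_r^2=I$. Each rotation has
its own angle, and $\mathcal{R}_r(\theta_r)$ denotes its channel. Let
$\rho_0(\vth)$ be the output of the ideal target circuit, and let
$\rho_1(\vth),\dots,\rho_N(\vth)$ be the outputs of its $N$ noisy neighbor
circuits. All of them have the form
\begin{equation}\label{eq:state}
  \rho_j(\vth)=\Phi_{j,m}\circ\mathcal{R}_m(\theta_m)\circ\cdots\circ
  \Phi_{j,1}\circ\mathcal{R}_1(\theta_1)\circ\Phi_{j,0}(\rho_{\mathrm{in}}).
\end{equation}
The channels $\Phi_{j,r}$ contain the fixed gates, the inserted gates and the
noise. As in~\cite{nil}, they do not depend on $\vth$. They are otherwise
arbitrary, so Pauli, CPTP and ZNE neighbors are all included.

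Fix an observable $O\neq0$ with spectral norm $\|O\|$. An \emph{example} is a
pair $(\vx,y)\in\mathbb{R}^N\times\mathbb{R}$. Its label is $y=\tr(O\rho_0)$.
Its feature $x_j$ is the average of $N_s$ measurements of $O$ on $\rho_j$, all
shots being independent given $\vth$. We allow $N_s=\infty$, which means
$x_j=\tr(O\rho_j)$ and $1/N_s=0$. In every case $|x_j|\le\|O\|$ and
$|y|\le\|O\|$.

\paragraph{2-design training method.}
For a \emph{test} example, $\vth$ is uniform on $[0,2\pi)^m$. For a
\emph{training} example, it is uniform on $\{0,\pi/2,\pi,3\pi/2\}^m$. At these
angles a circuit of Pauli rotations and Clifford gates is Clifford, which makes
the label computable. Given independent training examples
$(\vx^{(i)},y^{(i)})$, define the test and empirical mean squared errors (MSE)
\[
  L(\vc)=\Etest\,(\vc^\top\vx-y)^2,\qquad
  L_T(\vc)=\frac1T\sum_{i=1}^T\bigl(\vc^\top\vx^{(i)}-y^{(i)}\bigr)^2 .
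\]
Linear regression searches over $K=\mathbb{R}^N$, and Lasso regression searches
over $K=\{\vc:\|\vc\|_1\le\gamma\}$. We write $\vc_T$ for any minimizer of $L_T$
on $K$, and fix any minimizer $\vc_*$ of $L$ on $K$. Minimizers exist, by
orthogonal projection in the first case and by compactness in the second. They
need not be unique.

\section{Mathematical Characterizations of NIL}

\paragraph{Provable optimality.}
Averaged over the shots, the squared error has degree at most two in each angle.
Training and test examples therefore have the same MSE. Moreover, a training
example has only finitely many possible values. Once each value has appeared
with nearly its true frequency, $L_T$ agrees with $L$ up to a factor close to
one, for all coefficient vectors at once.

\begin{theorem}[informal]
With or without shot noise, linear regression and Lasso regression on 2-design
training data converge almost surely to the best predictors of their respective
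classes on the target circuits.
\end{theorem}

Appendix~\ref{app:optimality} contains the precise statement and its proof. It
covers Theorems~1 and 5--7 and Corollaries~1 and~2 of~\cite{nil}.

\paragraph{Scalability and efficiency.}
The loss $(\vc^\top\vx-y)^2$ is the diagonal of
$(\vu^\top\vx-y)(\vv^\top\vx-y)$, which is affine in each of $\vu$ and $\vv$.
The same is true of its sampling error. That error is thus largest at a pair of
vertices of the $\ell_1$ ball, and there are only $4N^2$ such pairs.

\begin{theorem}[informal]
For fixed $\gamma$ and $\|O\|$, Lasso regression on
$\mathcal{O}(\ln(N/\delta)/\varepsilon^2)$ training circuits has test MSE within
$\varepsilon$ of the optimum with probability at least $1-\delta$, for any
number of shots.
\end{theorem}

Appendix~\ref{app:size} proves this with an explicit constant and compares the
result with Theorem~8 of~\cite{nil}, the formal version of their Theorem~2.

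\section{Discussions}

The proof isolates what each guarantee needs. Quantum mechanics enters only
through the low degree of the output states in the angles, and through the fact
that a measurement has finitely many bounded outcomes. The convergence of the
MSE uses nothing about the constraint set. Hence linear regression, Lasso
regression and linearly dependent features need no separate treatment. The
factor $\ln N$ comes from counting vertices.

Two assumptions inherited from~\cite{nil} are used in the degree count: the
noise is independent of the angles, and no angle is shared between gates.
Without them, higher frequencies can occur, and four angles need not reproduce
the test MSE. It would be useful to know how large the discrepancy is in
realistic devices.

\appendix

\section{Optimality of the 2-Design Training Method}\label{app:optimality}

\subsection{Equality of the Training and Test MSE}

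The last step of the following proof is the averaging rule
of~\cite[Lemma~1]{nemkov}, which we verify directly.

\begin{lemma}\label{lem:same}
For every $\vc\in\mathbb{R}^N$ and every $N_s\in\{1,2,\dots,\infty\}$, we have
$\Etrain(\vc^\top\vx-y)^2=L(\vc)$.
\end{lemma}

\begin{proof}
Say that a function of $\vth$ has degree at most $d$ if it is a linear
combination of the functions $e^{i\vk\cdot\vth}$ with $\vk\in\{-d,\dots,d\}^m$.
The eigenvalues of $e^{-i\theta_rP_r/2}$ are among $e^{\pm i\theta_r/2}$, so
$\mathcal{R}_r(\theta_r)$ is a combination of fixed linear maps with
coefficients $1$, $e^{i\theta_r}$ and $e^{-i\theta_r}$. By~\eqref{eq:state}, the
functions $y$, $\mu_j=\tr(O\rho_j)$ and $\nu_j=\tr(O^2\rho_j)$ have degree at
most one. Given $\vth$, the $x_j$ are independent, with means $\mu_j$ and
variances $(\nu_j-\mu_j^2)/N_s$. Hence
\begin{equation}\label{eq:bias}
  \Exp\bigl[(\vc^\top\vx-y)^2\bigm|\vth\bigr]
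  =\Bigl(\sum_jc_j\mu_j-y\Bigr)^2+\frac1{N_s}\sum_jc_j^2(\nu_j-\mu_j^2)
\end{equation}
has degree at most two. Its test average is its constant Fourier coefficient. So
is its training average, because the angles are independent and
$1+i^k+i^{2k}+i^{3k}=0$ for $k=\pm1,\pm2$.
\end{proof}

The average of the last term of~\eqref{eq:bias} is the $\ell_2$ penalty caused
by shot noise in~\cite[Theorem~7]{nil}. For $\|\vc\|_1\le\gamma$ it is at most
$\gamma^2\|O\|^2/N_s$. Thus $N_s\ge\gamma^2\|O\|^2/\varepsilon$ shots make it at
most $\varepsilon$, which is the shot count of~\cite[Appendix~C]{nil}.

\subsection{Asymptotic Optimality}

\begin{theorem}[Optimality, linear and Lasso regression]\label{thm:optimal}
Let $K$ be $\mathbb{R}^N$ or an $\ell_1$ ball, and let
$N_s\in\{1,2,\dots,\infty\}$. Almost surely, as $T\to\infty$, we have
$L_T(\vc)\to L(\vc)$ for all $\vc$, and
\[
  L(\vc_T)\to L(\vc_*),\qquad
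  \Etest\bigl(\vc_T^\top\vx-\vc_*^\top\vx\bigr)^2\to0,
\]
where the expectation is over a fresh test example. In particular, every limit
point of $(\vc_T)$ minimizes $L$ on $K$.
\end{theorem}

\begin{proof}
There are $4^m$ training circuits and $O$ has finitely many eigenvalues. So a
training example takes finitely many values $z$, with probabilities $p(z)>0$.
Let $p_T(z)$ be the fraction of the first $T$ examples that equal $z$. By the
strong law of large numbers, $\eta_T=\max_z|p_T(z)/p(z)-1|\to0$ almost surely.
By Lemma~\ref{lem:same}, $L(\vc)$ and $L_T(\vc)$ are averages of the same
nonnegative numbers, with weights $p$ and $p_T$. Therefore
$|L_T(\vc)-L(\vc)|\le\eta_TL(\vc)$ for all $\vc$, and
\[
  (1-\eta_T)L(\vc_T)\le L_T(\vc_T)\le L_T(\vc_*)\le(1+\eta_T)L(\vc_*).
\]
Since $L(\vc_T)\ge L(\vc_*)$, this gives $L(\vc_T)\to L(\vc_*)$. Finally,
expanding the square gives
\[
  L(\vc_T)-L(\vc_*)=\nabla L(\vc_*)^\top(\vc_T-\vc_*)
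  +\Etest\bigl(\vc_T^\top\vx-\vc_*^\top\vx\bigr)^2 .
\]
The gradient term is nonnegative because $\vc_*$ minimizes $L$ on the convex set
$K$, so the last term tends to zero.
\end{proof}

\section{Estimation of the Size of the Training Set}\label{app:size}

\subsection{The Logarithmic Bound}

We use Hoeffding's inequality~\cite{hoeffding} in the following form. If
$Z^{(1)},\dots,Z^{(T)}$ are independent copies of a random variable $Z$ with
$|Z|\le M$, then for every $\varepsilon>0$,
\[
  \Pr\Bigl(\Exp Z-\frac1T\sum_{i=1}^TZ^{(i)}>\varepsilon\Bigr)
  \le e^{-T\varepsilon^2/(2M^2)}.
\]

\begin{theorem}[Size of the training set]\label{thm:size}
Let $\gamma,\varepsilon>0$, $0<\delta<1$ and $N_s\in\{1,2,\dots,\infty\}$, and
let $K=\{\vc:\|\vc\|_1\le\gamma\}$. If
\begin{equation}\label{eq:new}
  T\ge\frac{32\max(\gamma^2,\gamma^4)\,\|O\|^4}{\varepsilon^2}
  \ln\frac{4N^2}{\delta},
\end{equation}
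then $L(\vc_T)\le L(\vc_*)+\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Dividing $O$ by $\|O\|$ and $\varepsilon$ by $\|O\|^2$, we may assume that
$\|O\|=1$. For $\vu,\vv\in K$, put
\[
  Z_{\vu,\vv}=(\vu^\top\vx-y)(\vv^\top\vx-y)-(\vc_*^\top\vx-y)^2,\qquad
  D(\vu,\vv)=\Etrain Z_{\vu,\vv}-\frac1T\sum_{i=1}^TZ^{(i)}_{\vu,\vv},
\]
where $Z^{(i)}_{\vu,\vv}$ is the value on the $i$-th training example. Let
$V=\{\pm\gamma\mathbf{e}_1,\dots,\pm\gamma\mathbf{e}_N\}$ be the vertex set of
$K$. Then
\begin{equation}\label{eq:chain}
  L(\vc_T)-L(\vc_*)\le D(\vc_T,\vc_T)\le\max_{\vu,\vv\in V}D(\vu,\vv).
\end{equation}
Indeed, Lemma~\ref{lem:same} gives
$D(\vc,\vc)=L(\vc)-L(\vc_*)+[L_T(\vc_*)-L_T(\vc)]$ for all $\vc\in K$, and the
bracket is nonnegative at $\vc_T$. For the second inequality, $D$ is affine in
each argument, so we can move one argument and then the other to a vertex
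without decreasing $D$.

It remains to bound $|Z_{\vu,\vv}|$. Write
$(\vu^\top\vx,\vv^\top\vx,\vc_*^\top\vx)=\gamma(a,b,s)$, so that
$a,b,s,y\in[-1,1]$. Then $Z_{\vu,\vv}=\gamma^2f-\gamma yg$ with $f=ab-s^2$ and
$g=a+b-2s$. Both numbers $f\pm g=(1\pm a)(1\pm b)-(1\pm s)^2$ lie in $[-4,4]$.
Hence $|f|+|g|\le4$ and $|Z_{\vu,\vv}|\le M:=4\max(\gamma,\gamma^2)$. By
Hoeffding's inequality and a union bound, the maximum in~\eqref{eq:chain}
exceeds $\varepsilon$ with probability at most
$4N^2e^{-T\varepsilon^2/(2M^2)}\le\delta$.
\end{proof}

\subsection{Comparison with the Original Bound}

Nothing in this subsection is needed for the proofs above. Theorem~8
of~\cite{nil} states the conclusion of Theorem~\ref{thm:size} under the
condition
\begin{equation}\label{eq:old}
  T\ge\frac{144\,\gamma^4\|O\|^4}{\varepsilon^2}\ln\frac{6N^2}{\delta}.
\end{equation}
No lower bound on $\gamma>0$ is stated there, but the proof uses one. Its
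Hoeffding estimate for the averages of $x_jy$ calls for
$T\ge288\gamma^2\|O\|^4\ln(6N/\delta)/\varepsilon^2$. Condition~\eqref{eq:old}
guarantees this for all $N$ and $\delta$ only when $\gamma\ge\sqrt2$.

Condition~\eqref{eq:old} implies~\eqref{eq:new} whenever $\gamma\ge\sqrt2/3$.
Theorem~\ref{thm:size} therefore gives the original statement, with its
constant, on a larger range than the original proof does. This range contains
every radius used in the experiments of~\cite{nil}.

Some restriction is necessary, because \eqref{eq:old} is insufficient for every
$\gamma\le1/4$. To see this, apply one $Z$ rotation to $|0\rangle$ and let $O$
be the Pauli $Z$ operator, so that $y=1$. Take $N=N_s=1$, and let the neighbor
be the same circuit followed by a bit flip with probability $1/4$. Then $x=1$
with probability $3/4$ and $x=-1$ otherwise. With $\bar x$ the sample mean,
\[
  L(c)=c^2-c+1,\qquad L_T(c)=c^2-2\bar xc+1,\qquad c_*=\gamma .
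\]
Let $T$ be a multiple of $8$. If exactly $3T/8$ outcomes equal $1$, then
$\bar x=-1/4$, so $c_T=-\gamma$ and $L(c_T)-L(c_*)=2\gamma$. By the lower bound
on the probability of a type class~\cite[Theorem~11.1.4]{cover}, this event has
probability at least $(T+1)^{-2}e^{-\kappa T}$, where
$\kappa=\frac38\ln\frac12+\frac58\ln\frac52<0.32$ is the relative entropy of
$(\frac38,\frac58)$ with respect to $(\frac34,\frac14)$. Now set
$\varepsilon=9\gamma/5$ and $\delta=6e^{-0.36T}$. The right side
of~\eqref{eq:old} equals $16\gamma^2T\le T$, so~\eqref{eq:old} holds. Yet for
large $T$, the excess error is larger than $\varepsilon$ with probability
greater than $\delta$.

For $1/4<\gamma<\sqrt2/3$, we do not determine whether the particular constant
in~\eqref{eq:old} suffices. The bound~\eqref{eq:new}, and with it the
logarithmic scaling, holds for all $\gamma>0$.

\begin{thebibliography}{99}

\bibitem{temme}
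K.~Temme, S.~Bravyi, and J.~M. Gambetta.
Error mitigation for short-depth quantum circuits.
\emph{Phys. Rev. Lett.}, 119:180509, 2017.

\bibitem{li}
Y.~Li and S.~C. Benjamin.
Efficient variational quantum simulator incorporating active error minimization.
\emph{Phys. Rev. X}, 7:021050, 2017.

\bibitem{czarnik}
P.~Czarnik, A.~Arrasmith, P.~J. Coles, and L.~Cincio.
Error mitigation with Clifford quantum-circuit data.
\emph{Quantum}, 5:592, 2021.

\bibitem{strikis}
A.~Strikis, D.~Qin, Y.~Chen, S.~C. Benjamin, and Y.~Li.
Learning-based quantum error mitigation.
\emph{PRX Quantum}, 2:040330, 2021.

\bibitem{lowe}
A.~Lowe, M.~H. Gordon, P.~Czarnik, A.~Arrasmith, P.~J. Coles, and L.~Cincio.
Unified approach to data-driven quantum error mitigation.
arXiv:2011.01157, 2020.

\bibitem{nil}
Z.~Chen, B.~Cheng, M.~Gao, X.~Lin, R.~Zhang, Z.~Wei, and Z.~Ji.
Scalable quantum error mitigation with neighbor-informed learning.
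arXiv:2512.12578, 2025.

\bibitem{wang}
Z.~Wang, Y.~Chen, Z.~Song, D.~Qin, H.~Li, Q.~Guo, H.~Wang, C.~Song, and Y.~Li.
Scalable evaluation of quantum-circuit error loss using Clifford sampling.
arXiv:2007.10019, 2020.

\bibitem{nemkov}
N.~A. Nemkov, E.~O. Kiktenko, and A.~K. Fedorov.
Barren plateaus are swamped with traps.
arXiv:2405.05332, 2024.

\bibitem{juditsky}
A.~Juditsky and A.~Nemirovski.
Functional aggregation for nonparametric regression.
\emph{Ann. Statist.}, 28(3):681--712, 2000.

\bibitem{greenshtein}
E.~Greenshtein and Y.~Ritov.
Persistence in high-dimensional linear predictor selection and the virtue of
overparametrization.
\emph{Bernoulli}, 10(6):971--988, 2004.

\bibitem{lecue}
G.~Lecu\'e.
Empirical risk minimization is optimal for the convex aggregation problem.
arXiv:1312.4349, 2013.

\bibitem{chatterjee}
S.~Chatterjee.
Assumptionless consistency of the Lasso.
arXiv:1303.5817, 2013.

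\bibitem{audibert}
J.-Y. Audibert.
Aggregated estimators and empirical complexity for least square regression.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40(6):685--736, 2004.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\end{thebibliography}

\end{document}
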